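# Minimax Regret for Non-decomposable Metrics with Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-label prediction from partially observed labels, with performance measured by a linear-fractional metric such as the $F$-measure. Jain and Natarajan (2016) bound the regret by the square root of a surrogate regret. For a rank-$r$ logistic model with $d$ features, $L$ labels and $m$ observed entries, their bound is at best of order $\varepsilon_0^{1/4}$, where $\varepsilon_0=r(d+L)/m$, and its constant is exponential in the size of the logits. We find the correct exponent when the features have a regular density, for example an isotropic log-concave one. It is always $1$, $2/3$ or $1/2$, and it can be read off from the coefficients of the metric. Macro-$F_1$ has exponent $1$, micro-$F_1$ has exponent $2/3$, and accuracy has exponent $1/2$. One polynomial-time algorithm attains these exponents with no bound on the logits, also from positive-unlabeled data, and we prove that no learner can improve them.

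## 1 Introduction

Tagging a document or an image means choosing the relevant labels from a long list. Two things make this task hard to analyze: a) predictions are judged by ratios such as $F_1$, which are not averages of per-label losses, and b) most training labels are never observed.

Jain and Natarajan (2016), henceforth JN, treat both by fitting a low-rank score matrix and thresholding it. For a linear-fractional metric $\Psi$ and a strongly proper loss $\ell$, their main theorem states that
$$\mathrm{Reg}_\Psi\le C\sqrt{\mathrm{Reg}_\ell}+O(m^{-1/2}).\tag{1}$$
They then bound $\mathrm{Reg}_\ell$ when $L\ge d$ and the logits are bounded. Even an optimal bound on $\mathrm{Reg}_\ell$ cannot take (1) below $\sqrt{\varepsilon_0}$.

In this work, we show that for regular features the square root in (1) can often be removed, and we identify when. Each metric has a type $\kappa\in\{1,2/3,1/2\}$, and $\mathrm{Reg}_\ell^{\kappa}$ replaces $\sqrt{\mathrm{Reg}_\ell}$ (Theorem 1). We then give an estimator with $\mathrm{Reg}_\ell$ of order $\varepsilon_0+d/n$, up to a logarithm, where $n$ is the number of instances (Theorem 2). Its guarantee covers every mixture of noisy and nearly deterministic labels. Such mixtures are the hardest instances for micro-$F_1$. Finally, we prove lower bounds for all three types (Theorem 3).

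| Metric | Minimax exponent |
|---|---|
| macro-$F_\beta$, macro-Jaccard, micro-$F_\beta$ with $\beta>1$ | $1$ |
| micro-$F_1$, micro-Jaccard | $2/3$ |
| accuracy, micro-$F_\beta$ with $\beta<1$ | $1/2$ |

**Related Work.** The optimality of thresholding is due to Koyejo et al. (2014, 2015), and the square-root bound to Kotłowski and Dembczyński (2015). Mohri and Zhong (2026) give further algorithms for generalized multi-label metrics. We take the estimation of thresholds from unlabeled data from Chzhen (2019) and Della Vecchia (2026). The latter is the closest improvement of (1) that we know. Under a margin condition with exponent $a$, it gives $\mathrm{Reg}_\ell^{(1+a)/(2+a)}$, which is $\mathrm{Reg}_\ell^{2/3}$ when the class probability has a bounded density. This is never linear, and the margin constant is not uniform over our model.

For low-rank estimation with bounded entries, Alquier et al. (2019) obtain fast rates, and Alaya and Klopp (2018) and Liu and Weng (2024) remove logarithmic factors. The logistic versions of such results have constants exponential in the entry bound. The dependence on signal strength is understood for a single logistic regression (Hsu and Mazumdar, 2023; Chardon et al., 2024; Matsumoto and Mazumdar, 2025). Our estimator builds on margin-based localization (Balcan et al., 2007; Awasthi et al., 2017) and on its combination with hard thresholding (Zhang, 2018). We give each label its own data-driven band and couple the bands through a weighted trace norm.

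## 2 Problem Setup and Background

The instances $x_1,\dots,x_n\in\mathbb R^d$, $d\ge3$, are iid copies of $x$. Given the instances, the labels $Y_{ij}$ are independent with means
$$\eta_j(x_i)=\sigma(\langle w_j^*,x_i\rangle),\qquad \sigma=G',\quad G(z)=\log(1+\exp z).$$
The columns $w_1^*,\dots,w_L^*$ of $W^*$ lie in a subspace of dimension at most $r$, and their norms are arbitrary. We include the limit $|w_j^*|=\infty$, meaning $\eta_j(x)=\mathbf 1\{\langle u_j^*,x\rangle>0\}$ for a unit vector $u_j^*$ in that subspace.

Fix $K\ge1$. Positive constants $c,C$ depend only on $K$ and, in statements about types, on $\Psi$.

**Assumption 1 (Regular features).** The projection of $x$ on any three-dimensional subspace has a density that is at most $K\exp(-|z|/K)$ at every point $z$, and at least $1/K$ when $|z|\le1/K$.

This is a version of the "well-behaved" condition of Diakonikolas et al. (2020). All isotropic log-concave laws satisfy it with an absolute $K$ (Lovász and Vempala, 2007; Klartag, 2007).

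We consider two sampling models.

- **Missing labels.** Each entry is revealed independently with an unknown probability $\pi_{ij}\in[p,Kp]$. Put $\omega_{ij}=\mathbf 1\{(i,j)\text{ is revealed}\}/p$ and $\tilde y_{ij}=\omega_{ij}Y_{ij}$.
- **PU learning.** Each positive entry is revealed independently with probability $p$, and nothing else is seen. Put $\omega_{ij}=1$ and $\tilde y_{ij}=\mathbf 1\{(i,j)\text{ is revealed}\}/p$.

In both models, given the instances, the pairs $(\omega_{ij},\tilde y_{ij})\in[0,1/p]^2$ are independent. Their means are $\bar\omega_{ij}(1,\eta_j(x_i))$, with deterministic $\bar\omega_{ij}\in[1,K]$. Write
$$m=pnL,\quad N=d+L,\quad \varepsilon_0=\frac{rN}{m},\quad \varepsilon_1=\varepsilon_0+\frac dn,\quad \varepsilon=\varepsilon_1\log N.$$

For a law $\nu$ of $(x,j)$ and a classifier $f_j(x)\in\{0,1\}$, any ratio of affine functions of the confusion matrix can be written as
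$$\Psi_\nu(f)=\frac{A(f)}{B(f)}=\frac{a_0+a_1\nu(\eta f)+a_2\nu(f)+a_3\nu(\eta)}{b_0+b_1\nu(\eta f)+b_2\nu(f)+b_3\nu(\eta)}.$$

1. **Micro-averaged metrics** take a fresh $x$ and an independent uniform $j$.
2. **Macro-averaged metrics** take one law $\nu$ for each fixed $j$ and average the $L$ values.

Let $\Psi_\nu^*=\sup_f\Psi_\nu(f)$, and let $\mathrm{Reg}_\Psi(f)$ be the optimal value of the averaged metric minus its value at $f$. Put $\alpha_t=a_1-tb_1$ and $\mu_t=tb_2-a_2$, and write $\alpha^*,\mu^*$ for their values at $t=\Psi_\nu^*$.

**Assumption 2 (Non-degenerate metric).** The coefficients are bounded by $K$ in absolute value. For every $W^*$ and every $\nu$ used by the metric:

- $B(f)\ge1/K$ and $0\le\Psi_\nu(f)\le1$ for all $f$;
- $A=B$ at the error-free values $\nu(\eta f)=\nu(f)=\nu(\eta)$;
- the two error costs $\mu^*$ and $\alpha^*-\mu^*$ are at least $1/K$.

Apart from normalization, this is a uniform version of the conditions in JN. The optimal classifier is $f^*=\mathbf 1\{\eta>\delta^*\}$, where $\delta^*=\mu^*/\alpha^*\in[\delta_0,1-\delta_0]$ and $\delta_0=1/(2K^2)$; see Appendix A.2. We write $\delta_j^*$ for the threshold that applies to label $j$.

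**Definition 1 (Type).** Let $D(t)=\alpha_t/2-\mu_t$, so that $1/2-\delta^*=D(\Psi^*_\nu)/\alpha^*$. Let $\Psi_0$ be the optimal value when $W^*=0$.

- A micro-averaged metric has type $1$ if $D$ has no zero in $[\Psi_0,1]$, type $2/3$ if its only zero there is $1$, and type $1/2$ otherwise.
- A macro-averaged metric has type $1$ if $D(\Psi_0)\ne0$, and type $1/2$ otherwise.

One case needs an extra hypothesis, which we impose throughout. If a micro-averaged metric has type $1$ and $D$ vanishes in $[0,\Psi_0)$, we require $x$ and $-x$ to have the same law. None of the following examples is in this case.

**Example metrics.** Assumption 1 gives $\nu(\eta)\ge c$, so these metrics satisfy Assumption 2 after enlarging $K$.

1. $F_\beta=(1+\beta^2)\nu(\eta f)/(\beta^2\nu(\eta)+\nu(f))$ has $D(t)=(1+\beta^2)/2-t$ and $\Psi_0=(1+\beta^2)/(2+\beta^2)$.
2. The Jaccard index $\nu(\eta f)/\nu(\eta+f-\eta f)$ has $D(t)=(1-t)/2$ and $\Psi_0=1/2$.
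3. Accuracy has $D\equiv0$.

Finally, let $\mathrm{kl}$ be the Bernoulli relative entropy. The logistic regret of a matrix $W$ is
$$\mathrm{Reg}_\ell(W)=\frac1L\sum_jR_j,\qquad R_j=\mathbb E\,\mathrm{kl}\big(\eta_j(x),\sigma(\langle w_j,x\rangle)\big).$$

## 3 Algorithm

Let $\mathbb S$ be the set of unit vectors $s=(s_0,u)\in\mathbb R\times\mathbb R^d$ with $s_0\ge0$. Put $\mathrm{nrm}(z)=z/|z|$ and $\mathrm{nrm}(0)=(1,0)$. We represent a weight vector $w$ by $\mathrm{nrm}(1,w)\in\mathbb S$ and call $s_0$ its *temperature*. The true parameters are $s_j^*=(s_{j0}^*,u_j^*)$, with temperature zero for deterministic labels.

Each round of Algorithm 1 first raises the temperature of overconfident labels. It then fits a correction from the observations near the current decision boundaries, and finally restores low rank. The constants $c_1,C_1,C_2,M$ depend only on $K$ and are fixed, in this order, in Appendix A.4.

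**Algorithm 1 (Scores).** The inputs are the data, $r$, $p$ and $K$. If $\varepsilon>1$, return $0$. Otherwise set $T=\lfloor\log_2(1/\varepsilon)\rfloor$ and $s_j=(1,0)$ for all $j$. For $t=0,\dots,T$, put $\tau=2^{T-t}\varepsilon$ and $n'=\lfloor2^{t-T}n/4\rfloor$, and do the following.

1. Let $v_j=u_j/|u_j|$, or any unit vector if $u_j=0$. On $n'$ fresh rows compute
$$\hat q_j=\frac1{n'}\sum_i\tilde y_{ij}\mathbf 1\{\langle v_j,x_i\rangle\le0\},\qquad g_j=\max\{s_{j0},\ \tau,\ \min(1,c_1\hat q_j)\}.$$
Set $s_j^+=(h_j,u_j^+)=\mathrm{nrm}(g_j,u_j)$ and $w_j^+=u_j^+/h_j$. If $t=T$, return $\hat W=[w_j^+]_j$.

2. Let $\chi_j(x)=\mathbf 1\{|\langle w_j^+,x\rangle|\le1,\ |x|^2\le C_2d\}$ and $\ell_{ij}(z)=\omega_{ij}G(z)-\tilde y_{ij}z$. For $\zeta_j=(\zeta_{j0},\zeta_j')\in\mathbb R^{1+d}$, put
$$w_j(\zeta)=(1-\zeta_{j0})w_j^++\zeta_j',\qquad Z=\big[\sqrt{h_j/L}\,\zeta_j\big]_j.$$
On $n'$ fresh rows, find $\hat\zeta$ minimizing
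$$\frac1{n'L}\sum_{i,j}\chi_j(x_i)\,\ell_{ij}(\langle w_j(\zeta),x_i\rangle)+\frac1{M^3}\Big(\|Z\|_F^2+\frac{\|Z\|_*^2}{r}\Big)\tag{2}$$
subject to $|\zeta_j|\le C_1(1-\zeta_{j0})$ for all $j$. Set $\bar s_j=\mathrm{nrm}(1,w_j(\hat\zeta))$.

3. Take a best Frobenius approximation of rank at most $r+1$ to $[\bar s_j/\sqrt{h_j}]_j$. Replace the negative entries of its first row by zero, and apply $\mathrm{nrm}$ to its columns to get the new $s_j$.

At most $n$ rows are used. Problem (2) is strongly convex, and solving it to additive accuracy $\tau$ changes only the constants below. The algorithm therefore runs in polynomial time.

**Thresholding rule.** The value $\Psi_\nu^*$ is the zero of
$$H(t)=\max_f\{A(f)-tB(f)\}=a_0-tb_0+(a_3-tb_3)\nu(\eta)+\nu\big((\alpha_t\eta-\mu_t)_+\big).$$
Given $\hat\eta_j=\sigma(\langle\hat w_j,\cdot\rangle)$, form $\hat H$ by replacing $\eta$ with $\hat\eta$ and the law of $x$ with the empirical law of fresh unlabeled rows. Let $\hat t$ minimize $|\hat H|$ on $[0,1]$. Let $\hat\delta$ be $\mu_{\hat t}/\max(\alpha_{\hat t},2/K)$ clipped to $[\delta_0,1-\delta_0]$, and predict $\hat f=\mathbf 1\{\hat\eta>\hat\delta\}$. For macro-averaging, do this separately for each label.

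**Algorithm 2 (Classifier).** Split the rows into three parts of equal size, up to rounding.

1. Run Algorithm 1 on the first part, and let $J=\{j:|\hat w_j|\le2\}$.
2. Run it on the second part for the labels in $J$ alone, with rank $\min(r,|J|)$, and overwrite those columns.
3. Apply the thresholding rule on the third part.

**Remark 1.** Macro-averaging needs separate thresholds. For macro-$F_1$, $\delta_j^*$ is half the optimal $F_1$ of label $j$. With Gaussian features, a label of norm one and a label of large finite norm have different thresholds. A shared threshold, as in the algorithm of JN, then has positive regret even with exact scores.

## 4 Analysis: Regret Bounds

We first sharpen (1), then bound the logistic regret, and then show that the combination is optimal.

### 4.1 From $\ell$-regret to $\Psi$-regret

Define
$$\Delta_j=\min(1,|w_j^*|)+|\delta_j^*-1/2|,\qquad \Gamma(\Delta,t)=\min\{1,\sqrt t,t/\Delta\},$$
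omitting the last term if $\Delta=0$. The function $\Gamma$ is nondecreasing, concave and subadditive in $t$.

**Theorem 1 (Main Result 1).** *Let Assumptions 1 and 2 hold. Let $\hat W$ be any fixed matrix, let $\hat f$ be given by the thresholding rule with $n$ unlabeled rows, and put $\bar R=\mathrm{Reg}_\ell(\hat W)+1/n$. Then*
$$\mathbb E\,\mathrm{Reg}_\Psi(\hat f)\le\frac CL\sum_j\Gamma(\Delta_j,R_j+\bar R).\tag{3}$$
*If $\Psi$ has type $\kappa$, then, uniformly over $W^*$,*
$$\mathbb E\,\mathrm{Reg}_\Psi(\hat f)\le C\big(\mathrm{Reg}_\ell(\hat W)+1/n\big)^{\kappa}.$$

**Proof Outline for Theorem 1.** A square root arises only when $\eta_j(x)$ concentrates near its threshold. For regular features, this requires a nearly random label and a threshold near $1/2$, that is, a small $\Delta_j$. Type $1$ excludes this. For type $2/3$, a fraction $\rho$ of noisy labels moves the threshold at least $c\rho$ away from $1/2$. These labels then cost at most $C\min\{(\rho\bar R)^{1/2},\bar R/\rho\}\le C\bar R^{2/3}$. See Appendix A.2. ∎

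**Remark 2 (Some regularity is needed).** Let $x$ be uniform on $\{\pm1\}$, with $\eta(-1)=1-\eta(1)=1/3\pm t$. The scores for $t=0$ have logistic regret $O(t^2)$ in both cases. Yet every classifier has $F_1$-regret at least $t$ in one of them, for small $t$.

Even without regularity, the square root is exceptional among the $F$-measures. The next statement assumes no model, so it also applies to collaborative filtering.

**Proposition 1.** *Let the law of $x$ and the functions $\eta_j,\hat\eta_j\in[0,1]$ be arbitrary, with $\nu(\eta)\ge1/K$ for each $\nu$ used by the metric. Let $\mathcal E=L^{-1}\sum_j\mathbb E(\hat\eta_j-\eta_j)^2$. For either averaging, the thresholding rule satisfies*
$$\int_{1/2}^2\mathbb E\,\mathrm{Reg}_{F_\beta}(\hat f_\beta)\,d\beta\le C(\mathcal E+1/n).$$

For any $\lambda$-strongly proper loss, $\mathcal E\le(2/\lambda)\mathrm{Reg}_\ell$ by definition, so this bound is also linear.

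### 4.2 Bounding $\ell$-regret

**Theorem 2 (Main Result 2).** *Under Assumption 1, in both sampling models and for every $W^*$ of rank at most $r$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_\ell(\hat W)\le C\Big(\frac{r(d+L)}m+\frac dn\Big)\log(d+L).$$

**Remark 3 (Comparing JN).** Their logistic regret bound is at best the square root of the first term. Their bound on $\|\hat W-W^*\|_F^2/L$ has a factor exponential in the largest logit. If all $|w_j^*|\le b$ with $b\ge1$, projecting our columns on the ball of radius $b$ gives $\mathbb E\|\hat W-W^*\|_F^2/L\le Cb^3\varepsilon$ (Appendix A.4). We need no sub-Gaussian tails and no relation between $d$ and $L$. In exchange, we assume a regular density and comparable sampling probabilities, and our bounds hold in expectation. The additional term $d/n$ is unavoidable in the $\Psi$-regret when the logits are unbounded, by Theorem 3.

**Proof Outline for Theorem 2.** The regret of a label is comparable to $|s-s^*|^2/s_0$. Its band has probability $O(h_j)$, so the weights $\sqrt{h_j}$ equalize the noise across labels. Each round then divides a potential by four, up to an error $C\tau$. See Appendix A.4. ∎

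### 4.3 Minimax rates

Put $\varepsilon_2=\min\{(rd/m)^{2/3},\,dL/m\}$.

**Theorem 3 (Main Result 3).** *Under Assumptions 1 and 2, the expected $\Psi$-regret of Algorithm 2 is at most $C$ times the upper bound below, for every $W^*$ of rank at most $r$.*

*Conversely, let $x\sim\mathcal N(0,I)$, $2\le r\le\min(d,L)$, $\varepsilon_1\le1$ and $L\ge L_0(\Psi)$. With $\pi_{ij}=p$, or with PU sampling, every learner has expected $\Psi$-regret at least $c$ times the lower bound for some $W^*$ of rank at most $r$.*

| Type | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\varepsilon_1$ | $\varepsilon_1\log N$ |
| $2/3$ | $\varepsilon_1+\varepsilon_2$ | $(\varepsilon_1+\varepsilon_2)\log N$ |
| $1/2$ | $\sqrt{\varepsilon_0}+d/n$ | $\sqrt{\varepsilon_1\log N}$ |

The first two rows match up to one logarithm throughout this range. The third matches up to $\sqrt{\log N}$ when $m=O(nrN/d)$, which includes the regime $m=O(n)$ emphasized by JN. For $d\asymp L$, we have $\varepsilon_2\asymp\varepsilon_0^{2/3}$ as long as $\varepsilon_0\ge(r/L)^3$.

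## 5 Conclusions

In the low-rank logistic model with regular features, the zeros of one affine function determine the minimax exponent of a linear-fractional metric, and a single efficient algorithm attains it. We leave open the logarithmic factor, the exact dependence on $d/n$ for type $1/2$, and an analogue of Theorem 2 for collaborative filtering.

## Appendix A: Proofs

### A.1 Geometry of the logistic regret

We use the classical latent-variable form of the model. Let $\xi$ be independent of $x$ with distribution function $\sigma$, and put $\bar x=(\xi,x)$. A label with parameter $s^*$ has $\eta(x)=\mathbb P_\xi(\langle s^*,\bar x\rangle>0)$.

For $s\in\mathbb S$, let $\mathcal D$ be the event that exactly one of $\langle s,\bar x\rangle$ and $\langle s^*,\bar x\rangle$ is positive. If $s=\mathrm{nrm}(1,w)$, then
$$\mathrm{kl}\big(\eta(x),\sigma(\langle w,x\rangle)\big)=s_0^{-1}\,\mathbb E_\xi\big[|\langle s,\bar x\rangle|\mathbf 1_{\mathcal D}\big].\tag{4}$$
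Indeed, $\mathrm{kl}(\sigma(z^*),\sigma(z))=\int_{z^*}^z(z-y)\sigma'(y)\,dy$, also for $z^*=\pm\infty$, and $-\xi$ has density $\sigma'$.

For a three-dimensional subspace $V\subset\mathbb R^d$, let $z_V$ be the projection of $\bar x$ on $\mathbb R\oplus V$, and put $X_V=1+|z_V|$. The density of $z_V$ is at most $K\exp(-|z|/K)$, and at least $c$ for $|z|\le1/K$.

**Lemma 1.** *For $a\in\mathbb R\oplus V$, $b\in\mathbb R$ and $t>0$,*
$$\mathbb E\big[X_V^2\,\mathbf 1\{|\langle a,\bar x\rangle-b|\le tX_V\}\big]\le\frac{Ct}{|a|+|b|+t}.$$

*Proof.* On the shell $k-1\le|z_V|<k$, the event lies in the slab $|\langle a,z_V\rangle-b|\le2kt$. The intersection has volume at most $Ck^4t/(|a|+t)$. It is empty unless $|b|\le2k(|a|+t)$, so its volume is at most $Ck^5t/(|a|+|b|+t)$. Multiply by $Ck^2\exp(-k/K)$ and sum over $k\ge1$. ∎

**Lemma 2.** *Let $s,s^*\in\mathbb S$ and $e=|s-s^*|$. When $s_0>0$, let $\mathrm{kl}$ denote the quantity (4).*

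*(a) $\mathbb P(\langle s^*,\bar x\rangle>0\ge\langle s,\bar x\rangle)\asymp e$.*

*(b) $\mathbb E\,\mathrm{kl}\asymp e^2/s_0$.*

*Let also $s^+=(h,u^+)=\mathrm{nrm}(1,w^+)$, let $\chi$ be its band from Algorithm 1, and put $\phi(x)=(-\langle w^+,x\rangle,x)$.*

*(c) $\mathbb E[\chi\phi\phi^\top]\preceq ChI$.*

*(d) If $C_2$ is large enough in terms of $K$ and $C_1$, and both $s$ and $s^*$ are within $2C_1h$ of $s^+$, then $\mathbb E[\chi\,\mathrm{kl}]\ge ce^2/h$. Here $c$ depends on $K$ and $C_1$.*

*Proof.* For (a), (b) and (d), assume $e>0$ and take $V\ni u,u^*$. On $\mathcal D$ we have $|\langle s,\bar x\rangle|\le|\langle s-s^*,\bar x\rangle|\le eX_V$. Lemma 1 gives
$$\mathbb E[X_V^2\mathbf 1_{\mathcal D}]\le Ce,\tag{5}$$
and hence the upper bounds in (a) and (b).

Choose orthonormal coordinates on $\mathbb R\oplus V$ in which $s^*=(\cos\varphi,\sin\varphi,0,0)$ and $s=(\cos\varphi,-\sin\varphi,0,0)$, with $\sin\varphi=e/2$. For $0<t\le1/K$, let $E_t$ be the event
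$$|z_1|\le te/16,\qquad t/4\le z_2\le t/2,\qquad |z_3|,|z_4|\le t/2.$$
On $E_t$ we have $|z_V|\le t$, $\langle s^*,\bar x\rangle>0$ and $\langle s,\bar x\rangle\le-te/16$. Also $\mathbb P(E_t)\ge ct^4e$. Taking $t=1/K$ gives the lower bounds in (a) and (b).

For (d), let $V$ also contain $u^+$, and take $t=1/(K(2C_1+1))$. On $E_t$, comparison with $s^*$ and with $s$ gives $|\langle s^+,\bar x\rangle|\le2C_1ht$. Thus $|\langle u^+,x\rangle|\le(2C_1+1)ht\le h$. Next apply (5) to $d$ subspaces, each containing $u$, $u^*$ and one coordinate vector. This gives $\mathbb E[|x|^2\mathbf 1_{\mathcal D}]\le Cde$, so $\mathbb P(E_t,\,|x|^2>C_2d)\le Ce/C_2$. For large $C_2$ it follows that $\mathbb P(E_t,\,\chi=1)\ge ct^4e/2$. Now use (4) and $s_0\le(1+2C_1)h$.

For (c), fix a unit vector $(v_0,v)$ and take $V\ni u^+,v$. When $\chi=1$, we have $|\langle s^+,\bar x\rangle|\le hX_V$ and $|\langle(v_0,v),\phi\rangle|\le X_V$. Apply Lemma 1. ∎

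For each label define $\psi(t)=t^2/(s_0^*+t)$, with $\psi(0)=0$. This function is increasing, and satisfies $\psi(t)\le t$ and $\psi(at)\le a^2\psi(t)$ for $a\ge1$. Hence $\psi(t+t')\le4\psi(t)+4\psi(t')$. Since $s_0\le s_0^*+e$, Lemma 2(b) gives $\psi(e)\le C\,\mathbb E\,\mathrm{kl}$. We also use
$$|\mathrm{nrm}(z)-s|\le2|z-s|\quad\text{for unit }s.\tag{6}$$

### A.2 Proof of Theorem 1

The function $H$ is a maximum of affine functions with slopes in $[-4K,-1/K]$, and $H(\Psi_\nu^*)=0$. Therefore
$$|t-\Psi_\nu^*|\le K|H(t)|,\qquad |\Psi_\nu^*(\eta)-\Psi_\nu^*(\eta')|\le C\nu(|\eta-\eta'|).\tag{7}$$
Moreover, $B(f)(\Psi_\nu^*-\Psi_\nu(f))=\nu[(\alpha^*\eta-\mu^*)_+-(\alpha^*\eta-\mu^*)f]$. This gives the known reduction to cost-sensitive classification:
$$\mathrm{Reg}_\Psi(f)\asymp\frac1L\sum_j\mathbb E\big[|\eta_j-\delta_j^*|\,\mathbf 1\{f_j\ne f_j^*\}\big].\tag{8}$$

Let $\theta_j^*$ and $\hat\theta_j$ be the logits of the true and estimated thresholds. Both are bounded by $C$ in absolute value.

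**Lemma 3.** $\mathbb E|\hat\theta_j-\theta_j^*|^2\le C(R_j+\bar R)$.

*Proof.* By (7) and the choice of $\hat t$, we have $|\hat t-\Psi_\nu^*|\le2K\sup_{[0,1]}|\hat H-H|$. The map from $\hat t$ to $\hat\theta$ is Lipschitz and sends $\Psi_\nu^*$ to $\theta^*$. Next,
$$\sup|\hat H-H|\le C\nu(|\hat\eta-\eta|)+\sup_t|U(t)|,$$
where $U$ is an average of $n$ iid centered functions that are bounded by $C$ and $C$-Lipschitz in $t$. Since $\sup|U|\le|U(0)|+\int_0^1|U'|$, we get $\mathbb E\sup U^2\le C/n$. By Pinsker's inequality, $\nu(|\hat\eta-\eta|)^2$ is at most $R_j$ for macro-averaging and at most $\mathrm{Reg}_\ell$ for micro-averaging. ∎

**Lemma 4.** *For type $1$, every $\Delta_j\ge c$. For type $2/3$, every $\Delta_j\ge c\rho^*$, where $\rho^*$ is the fraction of labels with $|w_j^*|\le3$.*

*Proof.* Recall that $|\delta^*-1/2|\asymp|D(\Psi_\nu^*)|$.

For macro-averaging, (7) gives $|\Psi_\nu^*-\Psi_0|\le C\min(1,|w_j^*|)$, so $|D(\Psi_0)|\le C\Delta_j$.

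For a micro-averaged metric of type $1$, the claim is immediate if $D$ has no zero in $[0,1]$. Otherwise $x$ is symmetric and $\nu(\eta)=1/2$. The better constant classifier then scores $\Psi_0$, so $\Psi_\nu^*\in[\Psi_0,1]$, where $|D|\ge c$.

For type $2/3$, evaluate $A-\Psi_\nu^*B$ at the error-free values, where $A=B=:B_1\le4K$, and subtract $H(\Psi_\nu^*)=0$. We obtain
$$(1-\Psi_\nu^*)B_1=\nu\big(\min\{(\alpha^*-\mu^*)\eta,\ \mu^*(1-\eta)\}\big)\ge c\rho^*.$$
In particular $\Psi_0<1$, so $D$ is a nonzero multiple of $1-t$. The claim follows. ∎

**Proof of (3).** Fix a label and drop its index. Let $s=\mathrm{nrm}(1,\hat w)$, $e=|s-s^*|$ and $V\ni u,u^*$. The two classifiers test the positivity of $\langle u,x\rangle-s_0\hat\theta$ and of $\langle u^*,x\rangle-s_0^*\theta^*$. Where they disagree,
$$|\langle u^*,x\rangle-s_0^*\theta^*|\le tX_V,\qquad t:=Ce+s_0^*|\hat\theta-\theta^*|.$$
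If $t=0$ they agree everywhere. Otherwise, on this event,
$$|\eta-\delta^*|\le\min\{1,tX_V/s_0^*\}\le 2tX_V/(s_0^*+t).$$
By Lemma 1, the term of this label in (8) is at most
$$\frac{C\psi(t)}{|u^*|+s_0^*|\theta^*|+t}.$$
If $|w^*|\ge1$, the denominator is at least $1/\sqrt2$. Otherwise $s_0^*\ge1/\sqrt2$, and the denominator is at least $c(\Delta+\sqrt{\psi(t)})$. The term is also at most one, so in both cases it is at most $C\,\Gamma(\Delta,\psi(t))$. Finally, $\psi(t)\le C(R_j+|\hat\theta-\theta^*|^2)$. Lemma 3 and Jensen's inequality give (3).

**The three types.** We may assume $\bar R\le1$. Type $1/2$ follows from $\Gamma\le\sqrt t$ and Jensen's inequality, and type $1$ follows from Lemma 4. For type $2/3$, the labels with $|w_j^*|>3$ have $\Delta_j\ge1$ and contribute at most $C\bar R$. By Cauchy–Schwarz and Lemma 4, the others contribute at most
$$C\min\{(\rho^*\bar R)^{1/2},\bar R/\rho^*\}\le C\bar R^{2/3}.\qquad∎$$

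### A.3 Proof of Proposition 1

The conditions of Assumption 2 hold for the given $\eta$, uniformly in $\beta\in[1/2,2]$, after enlarging $K$. So (7) and (8) apply. With $t=(1+\beta^2)\delta$,
$$H(t)=(1+\beta^2)\big[\nu((\eta-\delta)_+)-\beta^2\delta\,\nu(\eta)\big].$$
Put $S=\sup_{\delta\in[0,1]}|\hat\nu((\hat\eta-\delta)_+)-\nu((\eta-\delta)_+)|$, where $\hat\nu$ is the empirical version of $\nu$. The proof of Lemma 3 gives $|\hat\delta_\beta-\delta_\beta^*|\le CS$ for all $\beta$ at once, and $\mathbb ES^2\le C(\nu((\hat\eta-\eta)^2)+1/n)$.

Subtracting the equations $H=0$ at $\beta<\beta'$ gives
$$(\beta'^2-\beta^2)\,\delta_{\beta'}^*\,\nu(\eta)\le(1+\beta^2)|\delta_\beta^*-\delta_{\beta'}^*|,$$
so $|\delta_\beta^*-\delta_{\beta'}^*|\ge c|\beta-\beta'|$. A point $(x,j)$ contributes to (8) only if $|\eta-\delta_\beta^*|\le y:=|\hat\eta-\eta|+CS$. This holds on a set of $\beta$ of length at most $Cy$, and the contribution there is at most $y$. Integrating $Cy^2$ proves the claim. ∎

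### A.4 Proof of Theorem 2

The zero matrix has regret at most $\log2$, so assume $\varepsilon\le1$. Since $2^{-T}n\ge d\log N\ge4$, every round has $n'\ge2^{t-T}n/8$. Hence
$$\Big(\frac{rN}{pn'L}+\frac d{n'}\Big)\log N\le8\tau,\qquad\text{and in particular}\qquad\frac1{pn'}\le8\tau.\tag{9}$$

Fix a round and condition on the past. By Step 3, the $u_j$ span a space of dimension at most $r+1$. Put $e_j=|s_j-s_j^*|$ and $e_j^+=|s_j^+-s_j^*|$. Call $j$ *good* if $e_j^+\le C_1h_j$, and *bad* otherwise. Define
$$\Phi=\frac1L\sum_j\psi_j(e_j),\qquad Q=\frac1L\sum_j\frac{(e_j^+)^2}{h_j},\qquad Q_{\rm bad}=\frac1L\sum_{j\text{ bad}}\frac{(e_j^+)^2}{h_j}.$$
Until $M$ is fixed, no constant depends on it.

**Lemma 5 (Step 1).** *For suitable $c_1$ and $C_1$, we have $\mathbb EQ_{\rm bad}\le C\tau$ and $\mathbb EQ\le C(\Phi+\tau)$.*

*Proof.* Drop the index $j$. Let $q=\mathbb E[\eta(x)\mathbf 1\{\langle v,x\rangle\le0\}]$ and $\bar q=\mathbb E\hat q\in[q,Kq]$. Lemma 2(a) gives $q\asymp|s^*-(0,v)|$. Since $|s-(0,v)|\le\sqrt2s_0$,
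$$q\le C(s_0+e),\qquad e\le C(s_0+q).$$
Choose $c_1\le1$ so that $2c_1\bar q\le s_0+e$ always. We have $g/\sqrt2\le h\le g$, and (6) gives
$$e^+\le2(e+g-s_0)\le C_0(q+h)\tag{10}$$
for a constant $C_0$. Set $C_1=C_0(1+3/c_1)$ and $k=pn'$. Note that $k\hat q$ is a sum of independent variables in $[0,1]$.

By (10), a bad label has $h<c_1q/3$. This forces $\hat q<q/2$ and $e^+\le2C_0q$. The Chernoff bound, $h\ge\tau/\sqrt2$ and (9) give
$$\mathbb E\big[(e^+)^2h^{-1}\mathbf 1_{\rm bad}\big]\le\frac{Cq^2}{\tau}\exp(-kq/8)\le\frac C{k^2\tau}\le C\tau.$$

A good label has $s_0^*+e^+\le(1+2C_1)h$, so $(e^+)^2/h\le C\psi(e^+)$. By the choice of $c_1$,
$$g-s_0\le\tau+e+(\hat q-2\bar q)_+.$$
The inequality $(y-b)_+\le y^2/(4b)$ gives
$$\mathbb E(\hat q-2\bar q)_+\le\mathrm{Var}(\hat q)/(4\bar q)\le1/(4k)\le2\tau,$$
and the case $\bar q=0$ is trivial. Now (10) and the properties of $\psi$ give $\mathbb E\psi(e^+)\le C(\psi(e)+\tau)$. ∎

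Fix $C_2$ as in Lemma 2(d), and condition also on Step 1. Let $\bar\omega_j\in[1,K]$ be the average of $\bar\omega_{ij}$ over the rows of Step 2, and put
$$\mathcal R(\zeta)=\frac1L\sum_j\bar\omega_j\,\mathbb E_x\big[\chi_j\,\mathrm{kl}\big(\eta_j,\sigma(\langle w_j(\zeta),x\rangle)\big)\big].$$

We use three published inequalities, in which the $\varsigma_i$ are independent uniform signs.

- **(F1)** If $\varphi_i$ is $\Lambda_i$-Lipschitz, then for any real functions $z_i$ and $o$ of a parameter, $\mathbb E\sup[o+\sum\varsigma_i\varphi_i(z_i)]\le\mathbb E\sup[o+\sum\varsigma_i\Lambda_iz_i]$ (Meir and Zhang, 2003).
- **(F2)** For fixed symmetric matrices of dimension $k\ge2$, $\mathbb E\|\sum\varsigma_iS_i\|^2\le C\log k\,\|\sum S_i^2\|$ (Tropp, 2016).
- **(F3)** For independent positive semidefinite matrices of dimension $k\ge2$ and norm at most $b$, $\mathbb E\|\sum S_i\|\le2\|\sum\mathbb ES_i\|+Cb\log k$ (Tropp, 2016).

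**Lemma 6 (Step 2).** *For $M\ge2$, $\ \mathbb E\mathcal R(\hat\zeta)\le C(Q/M+Q_{\rm bad}+M^3\tau)$.*

*Proof.* Write (2) as $\hat{\mathcal L}+\mathrm{pen}$. Let $\bar{\mathcal L}$ be the expectation of $\hat{\mathcal L}$ given the instances. Let $\mathcal L$ be its full expectation, which equals $\mathcal R$ plus a constant. For any fixed feasible $\zeta^\circ$, the optimality of $\hat\zeta$ gives
$$\mathbb E\mathcal R(\hat\zeta)\le\mathcal R(\zeta^\circ)+\mathrm{pen}(\zeta^\circ)+I_1+I_2,$$
where
$$I_1=\mathbb E\sup_\zeta\Big[\mathcal L-\bar{\mathcal L}-\frac{\|Z\|_F^2}{M^3}\Big],\qquad I_2=\mathbb E\sup_\zeta\Big[\bar{\mathcal L}-\hat{\mathcal L}-\frac{\|Z\|_*^2}{rM^3}\Big].$$
With $\phi_j$ as in Lemma 2, the definition of $w_j(\zeta)$ gives
$$(1,w_j(\zeta))=\frac{1-\zeta_{j0}}{h_j}s_j^++\zeta_j,\qquad\langle w_j(\zeta),x\rangle=\langle w_j^+,x\rangle+\langle\zeta_j,\phi_j(x)\rangle.\tag{11}$$

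*The comparator.* For bad labels take $\zeta_j^\circ=0$. By Lemma 2(b), they contribute at most $CQ_{\rm bad}$ to $\mathcal R(\zeta^\circ)$. For a good label, dropping the index, take
$$s^\circ=(\max\{s_0^*,h/M\},u^*),\qquad\zeta^\circ=(s^\circ-s^+)/s_0^\circ.$$
Then $|s^\circ-s^+|\le e^+\le C_1h$ and $1-\zeta_0^\circ=h/s_0^\circ$, so $\zeta^\circ$ is feasible. By (11), $(1,w(\zeta^\circ))=s^\circ/s_0^\circ$.

This vector has zero regret unless $s_0^*<h/M$. In that case $e^+\ge h/2$, and (6) and Lemma 2(b) bound its regret by $Ch/M\le4C(e^+)^2/(Mh)$.

Also $h|\zeta^\circ|^2\le M^2(e^+)^2/h$, so $\|Z^\circ\|_F^2\le M^2Q$. The columns of $Z^\circ$ lie in $\mathbb R\oplus\mathrm{span}\{u_j,u_j^*:j\le L\}$, which has dimension at most $2r+2\le4r$. Hence $\|Z^\circ\|_*^2\le4r\|Z^\circ\|_F^2$, and
$$\mathcal R(\zeta^\circ)+\mathrm{pen}(\zeta^\circ)\le C(Q/M+Q_{\rm bad}).$$

*The term $I_1$.* The supremum separates over labels, and $z\mapsto\bar\omega_{ij}(G(z)-\eta_j(x_i)z)$ is $K$-Lipschitz. Symmetrize over rows, apply (F1) with (11), and maximize the resulting quadratic in $\zeta_j$. Lemma 2(c) and (9) give
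$$I_1\le\frac1L\sum_j\frac{M^3}{4h_j}\,\mathbb E\Big|\frac{2K}{n'}\sum_i\varsigma_i\chi_j(x_i)\phi_j(x_i)\Big|^2\le\frac{CM^3d}{n'}\le CM^3\tau.$$

*The term $I_2$.* Given the instances, the entries are independent. The loss $\ell_{ij}$ has Lipschitz constant $\Lambda_{ij}=\max(\omega_{ij},\tilde y_{ij})\le1/p$, whose conditional second moment is at most $2K/p$. Symmetrization over entries, (F1) and trace duality give $I_2\le rM^3\,\mathbb E\|\Xi\|^2$, where
$$\Xi=\sum_{i,j}\frac{\varsigma_{ij}\Lambda_{ij}\chi_j(x_i)}{n'\sqrt{Lh_j}}\,\phi_j(x_i)\mathbf e_j^\top$$
and the $\mathbf e_j$ are coordinate vectors. The symmetric dilation of the $(i,j)$ summand has square $\Lambda_{ij}^2S_{ij}/(n'^2L)$, with
$$S_{ij}=\frac{\chi_j(x_i)}{h_j}\,\mathrm{diag}\big(\phi_j(x_i)\phi_j(x_i)^\top,\ |\phi_j(x_i)|^2\mathbf e_j\mathbf e_j^\top\big).$$
We have $\|S_{ij}\|\le Cd/\tau$, and $\|\mathbb E\sum_jS_{ij}\|\le CN$ by Lemma 2(c). Apply (F3) first to the independent row sums, and then to the entries given the instances. With (9), this gives
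$$\mathbb E\Big\|\sum_{i,j}S_{ij}\Big\|\le C\Big(n'N+\frac{Ld\log N}\tau\Big)\le Cn'N,$$
$$\mathbb E\Big\|\sum_{i,j}\Lambda_{ij}^2S_{ij}\Big\|\le C\Big(\frac{n'N}p+\frac{d\log N}{p^2\tau}\Big)\le\frac{Cn'N}p.$$
By (F2), $\mathbb E\|\Xi\|^2\le CN\log N/(pn'L)\le C\tau/r$. Thus $I_2\le CM^3\tau$. ∎

**Step 3 and the recursion.** Feasibility implies $\hat\zeta_{j0}<1$, so (11) and (6) give $|\bar s_j-s_j^+|\le2C_1h_j$. Lemma 2(d) therefore applies to every good label. Every bad label satisfies $|\bar s_j-s_j^*|\le3e_j^+$.

Let $e_j'$ be the error after Step 3. The matrix $[s_j^*/\sqrt{h_j}]_j$ has rank at most $r+1$, so the low-rank approximation at most doubles the Frobenius distance to it. Clipping the first row does not increase that distance. Applying (6) to the columns multiplied by $\sqrt{h_j}$, we get
$$\frac1L\sum_j\frac{e_j'^2}{h_j}\le\frac{16}L\sum_j\frac{|\bar s_j-s_j^*|^2}{h_j}\le C\big(\mathcal R(\hat\zeta)+Q_{\rm bad}\big).$$

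If $s_0^*\ge h/2$, then $\psi(e')\le2e'^2/h$. Otherwise $h\le4(e^+)^2/h$, and we use $\psi(e')\le e'\le\sqrt M\,e'^2/h+h/\sqrt M$. The new potential thus satisfies
$$\Phi'\le C\sqrt M\big(\mathcal R(\hat\zeta)+Q_{\rm bad}\big)+4Q/\sqrt M.$$
Lemmas 5 and 6 give $\mathbb E\Phi'\le CM^{-1/2}\Phi+CM^4\tau$. Fix $M$ so that $CM^{-1/2}\le1/4$.

Initially $\Phi\le2\le4\tau$, and $\tau$ halves in each round. By induction, $\mathbb E\Phi\le C\tau$ at the start of every round. In round $T$ we have $\tau=\varepsilon$, and Lemmas 2(b) and 5 give $\mathbb E\,\mathrm{Reg}_\ell(\hat W)\le C\,\mathbb EQ\le C\varepsilon$. ∎

**The bound in Remark 3.** The Bregman divergence of $w\mapsto\sqrt{1+|w|^2}$, based at $w^*$, equals $|s-s^*|^2/(2s_0)$. On the ball of radius $3b$, the Hessian of this function is at least $cb^{-3}I$. The divergence increases along rays from $w^*$, so Lemma 2(b) gives $\min\{|\hat w_j-w_j^*|,2b\}^2\le Cb^3R_j$. The left side bounds the squared error after projection.

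### A.5 Proof of Theorem 3: upper bounds

Assume $\varepsilon\le1$, since the regret is at most one. Condition on the first run. Put $\rho=|J|/L$ and $y=\min(r,|J|)\,d\log N/m\le\varepsilon$. For the second run, Theorem 2 gives
$$\frac1L\,\mathbb E\sum_{j\in J}R_j\le C(y+\rho\varepsilon).\tag{12}$$
Averaging over both runs, the final scores have $\mathbb E\bar R\le C\varepsilon$. Theorem 1 now settles types $1$ and $1/2$.

For type $2/3$, call $j$ *misplaced* if $j\notin J$ and $|w_j^*|\le1$, or if $j\in J$ and $|w_j^*|>3$. The first-run temperature of a misplaced label differs from the true one by at least a constant. By Lemma 2(b) and Theorem 2, the fraction $\rho'$ of misplaced labels has $\mathbb E\rho'\le C\varepsilon$.

In (3), the labels outside $J$ contribute at most $C(\bar R+\rho')$. If $\rho\le2\rho'$, the labels in $J$ contribute at most $C\rho'$. Otherwise $\rho^*\ge\rho/2$, and Lemma 4 gives $\Delta_j\ge c\rho$. By subadditivity, Jensen's inequality and (12), the conditional expected contribution of $J$ is then at most
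$$C\big(\min\{\sqrt{\rho y},\,y/\rho\}+\varepsilon+\mathbb E\bar R\big).$$
The minimum is at most $y^{2/3}$, and also at most $y/\rho\le dL\log N/m$. It is therefore at most $\varepsilon_2\log N$. ∎

### A.6 Proof of Theorem 3: lower bounds

PU data are a function of the missing-label data with $\pi_{ij}=p$, so it suffices to treat the latter.

**A hypercube of models.** Take $g$ disjoint blocks of labels, of equal size, covering a fraction $\rho$ of all labels. Fix $k\le d-1$ and $b\in(0,1]$, and put $a^2=\min\{1/2,\,gk/(m\rho b^2)\}$. For $o=(o_1,\dots,o_g)\in(\{\pm1\}^k)^g$, give the labels in block $l$ the weight vector $bv_l$, where
$$v_l=\sqrt{1-a^2}\,\mathbf e_d+a\,(o_l,0)/\sqrt k.$$
All other weight vectors are fixed multiples of $\mathbf e_d$, possibly zero or infinite. The rank is at most $1+\min(g,k)$. By rotation invariance, the logit $\theta^*$ of the threshold of the block labels does not depend on $o$.

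**Lemma 7.** *If $|\theta^*|\le Cb$, every learner has expected regret at least $c\min\{\rho b,\,gk/(mb)\}$ for some $o$.*

*Proof.* Two possible directions $v,v'$ of a block have nonnegative inner product. Write them as $(\cos\varphi,\pm\sin\varphi)$ with $\varphi\le\pi/4$, and let $z_1,z_2$ be the corresponding coordinates of $x$. The event
$$z_2\ge1,\qquad|z_1\cos\varphi-\theta^*/b|\le\tfrac12\sin\varphi$$
has probability at least $c\sin\varphi$. On it, the two class probabilities lie on opposite sides of the threshold, each at distance at least $cb\sin\varphi$. Since $|v-v'|=2\sin\varphi$, (8) gives, for every classifier $f$,
$$\mathrm{Reg}_o(f)+\mathrm{Reg}_{o'}(f)\ge c\rho ba^2\,\mathrm{Ham}(o,o')/(gk),\tag{13}$$
where $\mathrm{Ham}$ is the Hamming distance.

We now follow Assouad's argument. Since $\mathrm{kl}(\sigma(z),\sigma(z'))\le(z-z')^2/8$, two models differing in one sign have data laws with relative entropy at most $m\rho b^2a^2/(2gk)\le1/2$. Their total variation distance is at most $1/2$. So for uniform $o$, every estimator $\hat o$ has $\mathbb E\,\mathrm{Ham}(o,\hat o)\ge gk/4$. Let $\hat o$ minimize $\mathrm{Reg}_{o'}(\hat f)$ over $o'$. Then (13) gives $\mathbb E\,\mathrm{Reg}_o(\hat f)\ge c\rho ba^2$. ∎

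**The term $\varepsilon_0$, for all types.** Take $b=1$. Let $(g,k)$ be $(L,r-1)$ or $(r-1,d-1)$, whichever has the larger product, and make the blocks as large as possible. Then $\rho\ge1/2$ and $gk\ge crN$, so Lemma 7 gives $c\varepsilon_0$.

**Type $1/2$.** We first find a model with $L'\ge cL$ zero columns whose threshold is exactly $1/2$. For macro-averaging, $W^*=0$ works. For micro-averaging, let $t_0\in[\Psi_0,1)$ be a zero of $D$. Start from $W^*=0$ and increase the columns along $\mathbf e_d$ from $0$ to $\infty$, one at a time. By (7), the optimal value moves continuously from $\Psi_0$ to $1$. Stop when it equals $t_0$. If $L'$ columns are still zero, (7) gives $1-t_0\le C(L'+1)/L$. Thus $L'\ge cL$ for $L\ge L_0$.

Place the blocks among these $L'$ labels, as large as possible. Take $(g,k)=(L',r-1)$ or $(\min\{r-1,L'\},d-1)$, whichever has the larger product, and $b=\sqrt{\varepsilon_0}$. Then $\rho\ge c$ and $gk\ge crN$, and (7) gives $|\theta^*|\le Cb$. Lemma 7 gives $c\sqrt{\varepsilon_0}$.

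**Type $2/3$.** Take $g=r-1$, $k=d-1$ and $b=\rho$, and make all other labels deterministic. By (7), $1-\Psi_\nu^*\le C\rho$. Since $D(1)=0$, it follows that $|\theta^*|\le Cb$.

Put $y=gk/m\le1$, and let $\rho$ be the smallest multiple of $g/L$ that is at least $y^{1/3}/2$. Then $\rho\le\max\{y^{1/3},g/L\}\le1$ and $\rho^2\ge y/(8\rho)$. Lemma 7 gives
$$cy/\rho\ge c\min\{y^{2/3},\,kL/m\}\ge c\varepsilon_2.$$

**The term $d/n$, for all types.** Let every label equal $\mathbf 1\{\langle v,x\rangle>0\}$ for a single unit vector $v$. By (8), $\mathrm{Reg}_v(f)+\mathrm{Reg}_{v'}(f)\ge c|v-v'|$.

Put $t=(d-1)/(6n)$. The unit ball of $\mathbb R^{d-1}$ contains a $t$-separated set of at least $t^{-(d-1)}$ points. Lift it to a hemisphere, and draw $v$ uniformly from the lifted set. By Cover (1965), homogeneous halfspaces label $n\ge d$ points in general position in at most
$$2\sum_{i=0}^{d-1}\binom{n-1}i\le2\Big(\frac{3n}{d-1}\Big)^{d-1}\le\frac12\,t^{-(d-1)}$$
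ways. Given the instances, the revealed positions and its own randomness, the learner has at most this many possible outputs. Each output has regret below $ct/2$ for at most one $v$ in the set. The expected regret is therefore at least $ct/4\ge c'd/n$.

Taking the largest of the bounds that apply to each type completes the proof. ∎
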